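# Certifying Info-Clusters of Gaussian and Linear Models from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for info-clustering $n$ random variables assume an entropy oracle, because estimating the entropy of a large set can take exponentially many samples. We show that a hierarchy can be confirmed from far less data. For every candidate model satisfying a tail condition, which holds for all nondegenerate Gaussian and all finite linear sources, there is a procedure with two guarantees. Whatever the true distribution, it is unlikely to report any two variables as more similar than they are. If the data follow the model, it recovers every merge height below a fixed ceiling to within $\varepsilon$. The number of samples is polynomial in $\log n$ and $1/\varepsilon$, however large the clusters and alphabets. Order $\log n$ samples are necessary, while confirming a split can require exponentially many. The procedure merges by a size-penalized normalized total correlation. The results concern sample size, and we do not give a polynomial running time.

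**Index Terms**

multivariate mutual information; agglomerative clustering; total correlation; distribution-free inference; minimum norm base

## I. Introduction

Single linkage needs little data. It uses only pairs of variables, and on bounded alphabets $O(\log n)$ samples estimate all pairwise mutual informations to a fixed accuracy. Info-clustering [2] replaces pairwise information with the multivariate mutual information (MMI) [3], and so detects dependence of every order. The price appears to be the curse of dimensionality, since a cluster may be held together by dependence that none of its proper subsets shows.

Chan, Al-Bashabsheh and Zhou [1] proved that the hierarchy can be built from the bottom by maximizing the normalized total correlation. One of their motives was statistical: they expected agglomeration to suffer less than division from unreliable entropy estimates. Their analysis nevertheless assumes an entropy oracle, as does the faster parametric algorithm of [4]. Does agglomeration escape the curse when only samples are available?

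We answer this question for the task of *certifying* a hierarchy. A candidate model, or a finite family of them, is given but not trusted. The reported hierarchy must be conservative under every distribution, and accurate when a candidate is correct. For *regular* models, which include all nondegenerate Gaussian and all finite linear sources, we prove the following.

1. All merge heights below a fixed ceiling can be certified to accuracy $\varepsilon$ from $\mathrm{poly}(\log n,1/\varepsilon)$ samples, times a factor logarithmic in the number of candidates (Theorem 5.2).
2. If the model has MMI $\gamma$, then $O(1+\gamma^{-1}\log n)$ samples certify that the variables do not split into independent groups. For small $\gamma$ this order is optimal in the worst case (Theorem 5.3).

In contrast, certifying a split takes exponentially many samples even for independent bits (Proposition 3.1). Agglomeration and division are thus equivalent with an oracle but far apart on data.

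The closest earlier work concerns lower bounds on mutual information. McAllester and Stratos [5] showed that distribution-free bounds from $N$ samples cannot exceed $O(\log N)$, and contrastive bounds [6, 7] attain values of this order. Such bounds have been extended to total correlation, directly [8] or by summing bivariate terms [9]. However, a merge of $a$ clusters requires certifying a total correlation of order $a$, which may far exceed $N$, as well as a bound for each of exponentially many partitions. We know of no earlier result that does this from a sublinear number of samples.

Our statistic measures how well shuffled samples can be realigned. Wang and Hu [10] showed that the MMI and the info-clusters govern such alignment as the number of shuffled objects grows, and our inequality (5.4) is the one behind their converse. Here the objects are far fewer than the variables. Theorem 5.3 is an analogue of Karger's sampling theorem for graph connectivity [11]. The proofs also borrow the extraction of expanders by maximizing a penalized density [12], the pinning method [13, 14], and the control of selection bias by mutual information [15].

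Section II formulates the problem, and Section III treats the divisive approach. Section IV introduces regular sources. Section V gives the main results, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation

Let $\mathsf Z_V$, with $V=\{1,\dots,n\}$, have law $P$ on a product of standard Borel spaces. Information is in nats. For a family $\mathcal P$ of disjoint sets, the total correlation and its normalized version are
$$T(\mathcal P):=D\Big(P_{\bigcup\mathcal P}\,\Big\|\prod_{C\in\mathcal P}P_C\Big),\qquad J_{\mathrm T}(\mathcal P):=\frac{T(\mathcal P)}{|\mathcal P|-1}.$$
For a set $B$, we write $T(B)$ for the total correlation of its singletons. The MMI $I(\mathsf Z_B)$ is the minimum of $J_{\mathrm T}(\mathcal P)$ over the partitions of $B$ into at least two parts. The *similarity* of distinct $i,j$ is
$$u_P(i,j):=\max\{I(\mathsf Z_B)\mid i,j\in B\subseteq V\}.$$
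The info-clusters at threshold $\gamma$ are the non-singleton classes of the relation $u_P>\gamma$. The values of $u_P$ are therefore the merge heights of the hierarchy.

The next two facts are known from [1–3]. We include a proof because we need them for arbitrary alphabets. Call $B$ *$\gamma$-connected* if $|B|=1$ or $I(\mathsf Z_B)\ge\gamma$.

**Proposition 2.1** *(a) The union of two intersecting $\gamma$-connected sets is $\gamma$-connected. (b) The union of disjoint $\gamma$-connected sets $B_1,\dots,B_a$ is $\gamma$-connected if the $a$ variables $\mathsf Z_{B_1},\dots,\mathsf Z_{B_a}$ have MMI at least $\gamma$.* □

PROOF Take a partition of the union, and merge the family $\mathcal F$ of parts that meet one of the given sets. By the chain rule, this separates off a term $T(\mathcal F)$ from the total correlation. By data processing, $T(\mathcal F)\ge\gamma(|\mathcal F|-1)$. Do this for each given set. In (a) one part remains. In (b) a partition into unions of the $B_j$ remains, and the hypothesis applies to it. ■

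A *certifier* maps $N$ independent samples to a hierarchy with similarities $\hat u$. It is *$\delta$-valid* if, for **every** distribution $P$,
$$\Pr\nolimits_P\{\hat u(i,j)\le u_P(i,j)\text{ for all }i\ne j\}\ge1-\delta. \tag{2.1}$$
On this event, each reported cluster lies inside a true cluster at the same threshold.

## III. Divisive approach

A divisive step asserts that the MMI of a set is small. The following birthday argument, of the kind used in [5], shows why such an assertion is hard to certify.

**Proposition 3.1** *There is a random distribution $P$ on $\{0,1\}^n$ whose MMI is at least $0.1$ with probability $1-o(1)$, and such that $N$ samples from it are within total variation $N^22^{-\lfloor n/4\rfloor}$ of $N$ samples of independent fair bits.* □

PROOF Let $r=\lfloor n/4\rfloor$, and let $P$ be the empirical law of $2^r$ independent uniform strings. The samples are independent and uniform unless an index is drawn twice, which gives the second claim.

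Measure entropy in bits in this proof. Comparison with collision entropy gives
$$\mathbb E H(\mathsf Z_C)\ge-\log_2(2^{-|C|}+2^{-r}).$$
One string changes an entropy by $O(r2^{-r})$. By McDiarmid's inequality, with probability $1-o(1)$ all $2^n$ entropies are within $0.01$ of their means. Also $H(\mathsf Z_V)\le r$.

Let $n$ be large. If some part of $\mathcal P$ has at least $2r$ elements, then $T(\mathcal P)\ge0.98(|\mathcal P|-1)-0.02$. Otherwise each part has entropy at least $0.4|C|$, and $T(\mathcal P)\ge0.15n$. In both cases $J_{\mathrm T}(\mathcal P)\ge0.15$ bits, which exceeds $0.1$ nats. ■

This explains why (2.1) is one-sided. It also shows that a valid certifier with subexponentially many samples cannot be accurate for all sources at once. Some restriction to candidate models is needed.

## IV. Information densities and minimum norm base

A *model* is a law $Q$ with finite total correlation. Define the information densities
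$$\imath_B:=\ln\frac{dQ_B}{d\prod_{j\in B}Q_j},\qquad \imath(B;B'):=\imath_{B\cup B'}-\imath_B-\imath_{B'},$$
for disjoint $B,B'$. All densities are marginals of one fixed version, and undefined density ratios are set to zero. For an ordering $\pi$, let $\pi_j$ be the set of predecessors of $j$, and put
$$Y^\pi_C:=\sum_{j\in C}\imath(j;\pi_j)-\imath_C=\sum_{j\in C}\ln\frac{Q(z_j\mid z_{\pi_j})}{Q(z_j\mid z_{\pi_j\cap C})}. \tag{4.1}$$
This is the log-likelihood ratio of $Q$ against the law in which each member of $C$ ignores its predecessors outside $C$. Hence $\mathbb E_Qe^{-Y_C^\pi}\le1$.

**Definition 4.1** For $v\ge1$, a model is *$v$-regular* if, for all disjoint $B,B'$ and all $\pi,C$,
$$\mathbb E_Q\,e^{-\imath(B;B')/2}\le e^{-I(\mathsf Z_B;\mathsf Z_{B'})/v}, \tag{4.2a}$$
$$\mathbb E_Q\exp\frac{Y^\pi_C}{v(1+\mathbb E_QY^\pi_C)}\le e. \tag{4.2b}$$
□

Regularity is preserved when variables are deleted or grouped. Some tail condition is necessary. Two variables that share a very long string with a very small probability, and are otherwise independent, can have mutual information $1$ and yet look independent.

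**Proposition 4.1** *(a) Every nondegenerate jointly Gaussian source, with scalar or vector variables, is $16$-regular.*

*(b) Every source whose marginals $Q_B$ are all uniform on their supports is $2$-regular. This includes finite linear sources.*

*(c) Suppose each variable consists of functions, one for each component, of independent finite components whose positive probabilities are at least $p_0$. Then the source is $v$-regular, with $v$ depending only on $p_0$.* □

PROOF See Appendix A. ■

The minimum norm base is used in [1] as a computational tool. We use it to divide the information density among the variables.

**Proposition 4.2** *Let $Q$ be $v$-regular on $A$. Suppose $T(C)\le J(|C|-1)$ for all nonempty $C\subseteq A$, with equality for $C=A$. For each $o\in A$ there are functions $y_j$ with $\sum_{j\in A}y_j=\imath_A$ such that $Y_C:=\sum_{j\in C}y_j-\imath_C$ satisfies*
$$\mathbb E_Qe^{-Y_C}\le1,\qquad \mathbb E_Q\exp\frac{Y_C}{v(1+\mathbb E_QY_C)}\le e\qquad\text{for all }C, \tag{4.3}$$
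$$J\le\mathbb E_QY_C\le J|C|\qquad\text{for nonempty }C\not\ni o. \tag{4.4}$$
□

PROOF The function $B\mapsto-T(B\cup\{o\})$ is submodular on $A\setminus\{o\}$. By hypothesis, the constant vector $-J$ lies in its base polyhedron, and so is its minimum norm base. Every base is a convex combination of greedy vertices [16]. These vertices have coordinates $-I(\mathsf Z_j;\mathsf Z_{\pi_j})$, for orderings $\pi$ that start at $o$.

Let $y_j$ be the same convex combination of the functions $\imath(j;\pi_j)$. Then $\mathbb E_Qy_j=J$ for $j\neq o$, which gives (4.4). The function $Y_C$ is a convex combination of the $Y_C^\pi$, so (4.3) follows from the convexity of the exponential. ■

## V. Main results

We make one change to the agglomeration of [1], namely a slight preference for merging fewer clusters.

**Algorithm 1:** Size-penalized agglomeration of a model $Q$, with parameter $\beta\in(0,1]$.

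1. Start with the partition into singletons.
2. Choose a family $\mathcal A$ of at least two current blocks that maximizes $J_{\mathrm T}(\mathcal A)/|\mathcal A|^\beta$, and merge it. Call $J_{\mathrm T}(\mathcal A)$ the *level* of the merge.
3. Repeat Step 2 until one block remains.

When discussing one merge, we regard its $a$ blocks as single variables indexed by a set $A$.

**Theorem 5.1** *For any model, each merge of level $J$ satisfies $T(C)\le J(|C|-1)$ for nonempty $C\subseteq A$, with equality for $C=A$, and*
$$I(\mathsf Z_S;\mathsf Z_{A\setminus S})\ge J\Big[1+(|S|-1)\big(1-(|S|/a)^\beta\big)\Big]\ge\beta J\,\frac{|S|\,|A\setminus S|}{a} \tag{5.1}$$
*for $\emptyset\ne S\subsetneq A$. Every merge made while a set $B$ still meets two or more blocks has level at least $n^{-\beta}I(\mathsf Z_B)$.* □

PROOF See Appendix B. ■

With $\beta$ of order $\varepsilon/\log n$, the heights barely change, while every merge becomes an expander: large cuts carry a large amount of information.

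**Theorem 5.2** *Let $v,\Gamma\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Let $\mathcal Q$ be a finite family of $v$-regular models on $n$ variables. There is a $\delta$-valid certifier using*
$$N\le\Big(\frac{v\Gamma}{\varepsilon}\Big)^{cv\Gamma}\big(\ln(n+1)\big)^{c}\,\ln\frac{|\mathcal Q|}{\delta} \tag{5.2}$$
*samples, where $c$ is an absolute constant, with the following property. If the samples come from any $Q\in\mathcal Q$, then with probability at least $1-\delta$,*
$$\min\{u_Q(i,j),\Gamma\}-\varepsilon\le\hat u(i,j)\le u_Q(i,j)\qquad\text{for all }i\ne j.$$
□

PROOF See Appendix B. ■

Exponential growth in $\Gamma$ is unavoidable by [5]. The family may be very large. For example, it may contain all nondegenerate centered Gaussian laws on $\mathbb R^n$ whose covariance entries have $b$ bits. For fixed $\Gamma,\varepsilon,\delta$, a single certifier then handles all of them with $n^2b\,\mathrm{polylog}(n)$ samples, and it remains valid for non-Gaussian data.

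**Example 1** For $n\ge3$, let $\mathsf Z_j=(\mathsf X,\mathsf W_j)$. Here $\mathsf X$ is a fair bit and, independently, the $\mathsf W_j\in\mathbb F_2^{n-1}$ are uniform subject to summing to zero. Every proper subset with at least two elements has MMI $\ln2$, whereas $I(\mathsf Z_V)=2\ln2$. For $n^\beta\le2$, Algorithm 1 makes one merge.

The example shows two obstacles. The parity is invisible on any $n-1$ variables, so tests on small sets miss it. Moreover, all samples share the same $\mathsf X$ with probability $2^{1-N}$, which is too large for a union bound over partitions. Theorem 5.2 nevertheless certifies the height $2\ln2-\varepsilon$ from polylogarithmically many samples. □

We now describe the statistic. With absolute constants $c_1,c_2$ chosen in Appendix C, put
$$\begin{gathered}\ell=\ln(n+1),\qquad \beta=\frac{\varepsilon}{\Gamma\ell},\qquad L=8v\Gamma\ln\frac{4v\Gamma}{\varepsilon},\\ K=\lceil e^L/\varepsilon^2\rceil,\qquad R=\lceil(K\ell)^{c_1}\rceil,\qquad m=R^{c_2}.\end{gathered} \tag{5.3}$$

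A *batch* $X$ consists of $R$ samples, called rows. Fix a merge and a partition $\mathcal P=\{C_0,\dots,C_k\}$ of $A$, labelled in nonincreasing order of size. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be independent uniform permutations of the rows. The shuffled batch $\sigma X$ places the $C_c$-entry of row $r$ at position $\sigma_c(r)$.

The product law $\prod_cP_{C_c}^{\otimes R}$ is invariant under shuffling. Using it as a reference measure gives, for every $P$ and $X\sim P^{\otimes R}$,
$$I(\sigma;\sigma X)\le R\,T(\mathcal P). \tag{5.4}$$
Success at undoing the shuffle is thus distribution-free evidence of total correlation. The main technical step is that this evidence survives when the partition is chosen after seeing the data.

**Lemma 5.1** *Consider a merge of level $J$ for a $v$-regular model $Q$, with the parameters (5.3). Let $X_1,\dots,X_m$ be independent batches from $Q$. Let $\mathcal P$ be a random partition of $A$ into $k+1$ parts, depending on the batches in any way. Let $X=X_t$, where $t$ is uniform and $t,\sigma$ are independent of each other and of everything else. Then*
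$$I(\sigma;\sigma X\mid\mathcal P)\ge Rk\big(\min\{J,\Gamma\}-O(\varepsilon)\big),$$
*with an absolute implied constant.* □

PROOF See Appendix C. ■

For the weaker task of ruling out independence, we can determine the order of the sample size.

**Theorem 5.3** *Let $Q$ be $v$-regular with MMI $\gamma>0$. There is a test with $O(1+v\gamma^{-1}\log n)$ samples that accepts $Q$ with probability at least $3/4$, and accepts each distribution of the form $P_B\times P_{V\setminus B}$, $\emptyset\ne B\subsetneq V$, with probability at most $1/4$.*

*For each $\gamma\in(0,1/16]$, there is a Gaussian $Q$ with MMI $\gamma$ for which every such test needs at least $\ln(n-1)/(8\gamma)$ samples.* □

PROOF See Appendix B. ■

A certifier gives such a test, by accepting when all of $\hat u$ is positive. The dependence on $n$ in (5.2) therefore cannot be less than logarithmic.

## VI. Conclusion

For regular models and bounded heights, higher-order linkage can be certified from polylogarithmically many samples, with no assumption on the true distribution needed for validity. Splits can require exponentially many. This gives a precise form to the statistical advantage of agglomeration anticipated in [1].

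Our certifier searches over exponentially many partitions, its decoders come from a minimax theorem, and its exponents are not optimized. It remains open whether $O(\log n)$ samples suffice in Theorem 5.2, and for which models certification can be made computationally efficient.

## Appendix A: Regular Sources

PROOF (PROPOSITION 4.1) (a) Let $\rho_l$ be the canonical correlations of $\mathsf Z_B$ and $\mathsf Z_{B'}$, and let $I$ be their mutual information. Then $\imath(B;B')=I+\frac12\sum_l\rho_l(g_l^2-g_l'^2)$, with independent standard normals $g_l,g_l'$. Hence
$$\mathbb Ee^{t(\imath-I)}=\prod_l(1-t^2\rho_l^2)^{-1/2}. \tag{A.1}$$
For $|t|\le1$ this is at most $e^{t^2I}$. Taking $t=-1/2$ gives (4.2a).

The function $Y=Y_C^\pi$ is a log-likelihood ratio between Gaussians with equal means. So $Y=\frac12\sum_l[c_lg_l^2-\ln(1+c_l)]$ for some $c_l>-1$. Let $x=\mathbb EY$. Since $c-\ln(1+c)\ge c^2/(2+2|c|)$, we have $\|c\|_2\le1+8x$. For $t=1/(16(1+x))$, it follows that $t\|c\|_2\le1/2$ and
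$$\ln\mathbb Ee^{tY}\le tx+t^2\|c\|_2^2/2\le1.$$

(b) All the information densities are almost surely constant.

(c) Both densities in (4.2) are sums of independent log-likelihood ratios $Y'$, one per component, with $|Y'|\le\ln(1/p_0)$. For (4.1), this bound holds because the product of the numerators and the product of the denominators both lie in $[p_0,1]$.

On this bounded range, the functions $y^2$, $(1-e^{-y/2})^2$ and $e^{-y}-1+y$ are comparable. Together with $\mathbb Ee^{-Y'}\le1$, this gives
$$\mathbb EY'^2\le c'\,\mathbb EY',\qquad \mathbb EY'\le c'(1-\mathbb Ee^{-Y'/2}),$$
where $c'$ depends only on $p_0$. Multiplying moment generating functions over the components gives (4.2b) from the first inequality and (4.2a) from the second. ■

**Lemma A.1** *If $Y$ satisfies (4.3), then $\mathbb E\min\{Y,L\}\ge\min\{\mathbb EY,\Gamma\}-\varepsilon$.* □

PROOF Let $x=\mathbb EY$. For $b\ge v(1+x)$, the inequality $y^+\le be^{y/b-1}$ gives $\mathbb E(Y-t)^+\le be^{-t/b}$. If $x\le2\Gamma$, take $b=3v\Gamma$ and $t=L$.

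Otherwise take $b=2vx$ and $t=b\ln(4v)$, so that $\mathbb E\min\{Y,t\}\ge x/2\ge\Gamma$. This suffices if $t\le L$. If $t>L$, then
$$\mathbb E\min\{Y^+,L\}\ge\frac Lt\cdot\frac x2\ge2\Gamma,$$
and $\mathbb EY^-\le\mathbb Ee^{-Y}\le1$. ■

## Appendix B: Proofs of Main Results

PROOF (THEOREM 5.1) Maximality gives $T(C)\le J(|C|-1)(|C|/a)^\beta$ for nonempty $C\subseteq A$. Substituting into
$$I(\mathsf Z_S;\mathsf Z_{A\setminus S})=T(A)-T(S)-T(A\setminus S)$$
proves the first inequality in (5.1). The second follows from $1-x^\beta\ge\beta(1-x)$.

If $B$ meets a family $\mathcal F$ of at least two blocks, data processing gives $J_{\mathrm T}(\mathcal F)\ge I(\mathsf Z_B)$. The chosen family has level at least $J_{\mathrm T}(\mathcal F)|\mathcal F|^{-\beta}$. ■

PROOF (THEOREM 5.2) Run Algorithm 1 for each model. Fix a model $Q$, one of its merges, and $k\in\{1,\dots,a-1\}$. There are $n-1$ pairs of a merge and a value of $k$ for each model.

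A *decoder* $f$ assigns to each $(k+1)$-part partition $\mathcal P$ a conditional distribution $f_{\mathcal P}(\sigma\mid\cdot)$ given the shuffled batch. Define
$$e_{\mathcal P}(X):=\frac1{Rk}\,\mathbb E_\sigma\ln\frac{1+R!^k f_{\mathcal P}(\sigma\mid\sigma X)}2,\qquad \Theta:=\min_{\mathcal P}\frac1m\sum_{t=1}^me_{\mathcal P}(X_t).$$
Then $-1\le\Theta\le\ln R$. Cross-entropy is at least entropy, so (5.4) gives, for every decoder and every true law $P$,
$$\mathbb E_P\Theta\le\min_{|\mathcal P|=k+1}J_{\mathrm T}(\mathcal P), \tag{B.1}$$
with the right side computed under $P$.

To choose $f$, write $\mathbb E_Q\Theta=\min_\lambda\Psi(f,\lambda)$. Here $\lambda$ ranges over randomized rules for selecting $\mathcal P$ from the batches, and $\Psi=\mathbb Ee_{\mathcal P}(X_t)$ with $t$ uniform. The rules form a convex, weak-star compact set in a finite power of $L^\infty$. The function $\Psi$ is affine and continuous in $\lambda$, and concave in $f$. Under these conditions, Fan's minimax theorem [17] gives $\sup_f\min_\lambda\Psi=\min_\lambda\sup_f\Psi$.

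For a given $\lambda$, taking $f$ to be the true posterior yields
$$\Psi\ge\frac{I(\sigma;\sigma X\mid\mathcal P)-\ln2}{Rk}.$$
By Lemma 5.1, there is therefore a single decoder with
$$\mathbb E_Q\Theta\ge\min\{J,\Gamma\}-O(\varepsilon). \tag{B.2}$$

Average each $\Theta$ over $\lceil\varepsilon^{-2}(1+\ln R)^2\ln(2n|\mathcal Q|/\delta)\rceil$ independent repetitions, using the same data for all statistics. By Hoeffding's inequality, under any $P$, with probability at least $1-\delta$ all the averages $\bar\Theta$ are within $\varepsilon$ of their means.

Give each block formed by Algorithm 1 the height $\max\{0,\min(\bar\Theta-\varepsilon)\}$, where the minimum runs over all merges inside that block and all $k$. Let $\hat u(i,j)$ be the largest $h$ such that a chain of intersecting blocks of height at least $h$ joins $i$ to $j$.

On the event above, (B.1) and induction with Proposition 2.1(b) show that each block has true MMI at least its height. Proposition 2.1(a) then gives $\hat u\le u_P$.

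If $P=Q\in\mathcal Q$, apply Theorem 5.1 to a set $B$ attaining $u_Q(i,j)$. Since $n^{-\beta}\ge1-\varepsilon/\Gamma$, (B.2) shows that the first block containing $B$ has height at least $\min\{u_Q(i,j),\Gamma\}-O(\varepsilon)$. Rescaling $\varepsilon$ and using (5.3) gives (5.2). ■

PROOF (THEOREM 5.3) Run Algorithm 1 with $\beta=1/\ell$. All levels satisfy $J\ge\gamma/e$. For a cut of a merge with $|S|=j\le a/2$, let $I_S$ be its mutual information. From (5.1) and $1-x^\beta\ge\beta x^\beta\ln(1/x)$,
$$I_S\ge J\qquad\text{and}\qquad I_S\ge\frac{Jj\ln(a/j)}{e\ell}\ge\frac{J}{7\ell}\ln\binom aj. \tag{B.3}$$

Let $m'=\lceil28ev\ell/\gamma\rceil$. Call a sequence of $m'$ samples *typical* if, for every cut of every merge, the sum of $\imath(S;A\setminus S)$ over the sequence exceeds $m'I_S/v$. Draw two sequences $z,z'$. Accept if both are typical and no hybrid $(z_B,z'_{V\setminus B})$ with $\emptyset\ne B\subsetneq V$ is typical.

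Under $P_B\times P_{V\setminus B}$, exchanging $z_B$ and $z'_B$ preserves the law and maps the acceptance event to a disjoint event. So the acceptance probability is at most $1/2$.

Under $Q$, a sequence fails the condition for a given cut with probability at most $e^{-m'I_S/2v}$, by (4.2a). The hybrid across that cut passes it with probability at most $e^{-m'I_S/v}$, by Markov's inequality. Every nontrivial $B$ induces a cut of the first merge whose union it splits. By (B.3), the total failure probability is at most
$$4\sum_{\text{merges}}\ \sum_{|S|\le a/2}e^{-m'I_S/2v}\le4\sum_{\text{merges}}ae^{-7\ell}\le8n(n+1)^{-7}.$$
Requiring acceptance in two independent runs proves the first claim.

For the second claim, let $\mathsf Z_1$ and the $g_j$ be independent standard normals. Put $\mathsf Z_j=\rho\mathsf Z_1+\sqrt{1-\rho^2}\,g_j$ for $j>1$, with $\rho^2=1-e^{-2\gamma}$. The MMI is at least $\gamma$ by Proposition 2.1(a), and separating one leaf shows that it equals $\gamma$.

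Let $P^{(j)}$ replace $\mathsf Z_j$ by an independent standard normal. Under $Q$, the likelihood ratios $e^{-\imath(1;j)}$ are conditionally independent given $\mathsf Z_1$, with conditional mean one. Their second moments are at most $e^{8\gamma}$ by (A.1). Hence the uniform mixture of the $N$-sample laws of the $P^{(j)}$ has $\chi^2$-divergence at most $e^{8\gamma N}/(n-1)$ from $Q^{\otimes N}$. A test as stated forces total variation at least $1/2$, and so $\chi^2\ge1$. ■

## Appendix C: Proof of Lemma 5.1

We may assume $J\ge\varepsilon$. Put $\gamma=\min\{J,\Gamma\}$. We will reveal $\sigma$ in stages, bound the conditional entropy of each stage, and obtain
$$H(\sigma\mid\sigma X,\mathcal P)\le k(\ln R!-R\gamma)+O(\varepsilon)Rk. \tag{C.1}$$
This is equivalent to the lemma. Define
$$p=\frac{\varepsilon}{\ln R},\quad \zeta=\Big(\frac p\ell\Big)^2,\quad s=\frac{16v\ln R}{\beta p\zeta^2},\quad b=v(1+2s),\quad \kappa=\frac{2s\ell}{\varepsilon m}.$$
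The numbers $1/p,1/\zeta,s,b$ are at most $(K\ell\ln R)^{O(1)}$. We choose $c_1$ so that $R$ exceeds a sufficiently high fixed power of $K\ell\ln R$. We then choose the integer $c_2$ so that $\kappa$ is below a sufficiently high fixed power of $1/R$.

Two tools are used repeatedly. First, let $\xi$ be a function of $\mathcal P$ and of independent auxiliary randomness, taking at most $e^d$ values. The batches are independent and $X\sim Q^{\otimes R}$, so
$$\mathbb ED\big(\mathrm{law}(X\mid\xi)\,\|\,Q^{\otimes R}\big)=I(\xi;X)\le\frac1m\sum_tI(\xi;X_t)\le\frac dm. \tag{C.2}$$
The Donsker–Varadhan inequality then gives, with $X'$ a fresh batch,
$$\mathbb Eg(\xi,X)\le\frac dm+\mathbb E\ln\mathbb E_{X'}e^{g(\xi,X')}. \tag{C.3}$$
Second, suppose a vector of $k$ symbols, each from an alphabet of size $R+1$, can be guessed with at most $xk$ expected errors. By Fano's inequality, its conditional entropy is at most $3k\sqrt x\ln R$.

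### Step 1: Large parts

Reveal $\sigma_c$ for $c\le pk$, at a cost of at most $\varepsilon Rk$. These parts and $C_0$ are the largest, so together they contain at least $pa/2$ elements of $A$.

A remaining part has *class* $l$ if $2^l\le|C_c|<2^{l+1}$. It is *large* if $J2^l\ge s$, and *small* otherwise. We reveal the large classes in decreasing order.

When class $l$ is reached, let $\xi$ list the remaining parts of class at most $l$, with the other parts replaced by $\emptyset$. This list takes at most $\exp(2^{l+1}k\ell)$ values. For a fixed row $r$, a *hybrid* agrees with row $r$ outside the listed parts and takes each listed part from some row. There are at most $R^k$ hybrids, and they can be formed from what has been revealed.

Consider a union $S$ of listed parts that includes more than $\zeta k$ parts of class $l$. By (5.1), its cut information satisfies
$$I_S\ge M:=\beta J2^l\zeta kp/2\ge8vk(\ln R)/\zeta.$$
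Call a hybrid *typical* if $\imath(S;A\setminus S)>I_S/v$ for all such $S$. Say that *failure* occurs if row $r$ is not typical, or if some typical hybrid takes more than $\zeta k$ parts of class $l$ from other rows.

Fix $\xi$ and use a fresh batch. By (4.2a), row $r$ is atypical with probability at most $2^ke^{-M/2v}$. If a hybrid takes exactly the parts in $S$ from other rows, its $S$-coordinates are independent of its remaining coordinates, which have law $Q_{A\setminus S}$. By Markov's inequality, it is typical with probability at most $e^{-M/v}$. Thus failure has probability at most $R^{2k}e^{-M/2v}\le e^{-M/4v}$.

Apply (C.3) to $M/4v$ times the indicator of failure. The actual failure probability is at most
$$\frac{4v}{M}\Big(\frac{2^{l+1}k\ell}{m}+\ln2\Big)\le\zeta.$$
Choosing any typical hybrid therefore makes at most $2\zeta k$ expected errors in class $l$. Summing Fano's bound over $R$ rows and $O(\ell)$ classes gives a total cost of $O(\varepsilon)Rk$.

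### Step 2: Pinning

Let $U\subseteq\{1,\dots,k\}$ index the small parts. From now on, set $C_c=\emptyset$ for $c\notin U$, and let $\mathcal U=(C_1,\dots,C_k)$. The set $G=A\setminus\bigcup_{c\in U}C_c$ is already aligned.

A small part has fewer than $2s/\varepsilon$ elements. Thus a list of $w$ of the sets $C_c$ costs at most $\kappa w$ in (C.2) and (C.3).

Apply Proposition 4.2 with $o=\min G$. Write $Z^r_c$, $Q_c$ and $Y_c$ for the entry of row $r$, the marginal law, and the function $Y_{C_c}$ associated with $C_c$. Each $Y_c$ has mean at most $2s$ under $Q$. It is determined by $(C_c,o)$, which costs at most $2\kappa$.

Independently for each row $r$, draw a geometric length $w_r\in\{0,1,\dots\}$ with mean $pk$. Then draw $w_r$ independent uniform indices from $\{1,\dots,k\}$, and let $W_r$ be the set they form. Reveal $\sigma_c(r)$ for $c\in W_r\cap U$, and call these entries *pinned*. The total cost is at most $Rpk\ln R=\varepsilon Rk$.

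Consider the conditional law under $Q$ of part $c$, given the pinned entries of row $r$. Let $\lambda_c^r$ be the density of its absolutely continuous part with respect to $Q_c$. For $c\notin W_r$ there is no singular part.

### Step 3: Predictions from different rows

We show that the choice of $\mathcal P$ cannot make one row predict another. Put $\Lambda=R^2$ and
$$\psi(x,y)=\min\{y,\Lambda,\Lambda y/x\},\qquad \varphi(x,y)=x\psi(x,y)=\min\{xy,\Lambda x,\Lambda y\},$$
with $\psi(0,y)=\min\{y,\Lambda\}$. We claim that, for $r\ne r'$,
$$\mathbb E\sum_{c\in U\setminus W_r}\psi\big(\lambda_c^r(Z_c^r),\lambda_c^{r'}(Z_c^r)\big)\le\mathbb E|U|+\varepsilon k. \tag{C.4}$$

Extend the two pinning sequences indefinitely, and let $C=C_c$ for a further independent uniform index $c$. For fixed lengths $w,w'$, let $\mathcal F_{w,w'}$ record:

- the set $C$;
- the first $w$ sampled sets of row $r$, with their values in that row;
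- the first $w'$ sampled sets of row $r'$, with their values in that row.

Let $\alpha_{w,w'}$ be the actual conditional law of $Z^r_c$ given $\mathcal F_{w,w'}$. Let $\rho_w$ be its conditional law under $Q$ given the first $w$ sampled entries of row $r$. Put $d(w,w')=\mathbb ED(\alpha_{w,w'}\|\rho_w)$.

The set $C$ can be exchanged with the next sampled set of row $r$ without changing the joint law. Apply (C.2) to the list of the first $w_0$ and $w'$ sampled sets. The chain rule and the convexity of divergence give
$$\sum_{w<w_0}d(w,w')\le\kappa(w_0+w').$$
If $w,w'$ are independent geometric variables, summation by parts yields
$$\mathbb Ed(w,w')\le\kappa\Big(1+\frac{\mathbb Ew'}{1+\mathbb Ew}\Big). \tag{C.5}$$

Define
$$\Phi(w,w')=\mathbb E\Big[\mathbf 1\{C\neq\emptyset\}\int\varphi(\lambda_c^r,\lambda_c^{r'})\,dQ_c\Big],$$
where the densities use the lengths $w,w'$. Then $0\le\Phi\le\Lambda$ and $\Phi(0,0)=\mathbb E|U|/k$.

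In each argument, $\varphi$ is nondecreasing, concave and $\Lambda$-Lipschitz. For fixed $w'$, the measures $\alpha_{w,w'}$ form a martingale in $w$, so the densities of their absolutely continuous parts form a supermartingale. The inequalities of Jensen and Pinsker give, for $w''\le w$,
$$\Phi(w,w')\le\Phi(w'',w')+\Lambda\sqrt{2d(w,w')}+\Lambda\sqrt{2d(w'',w')}. \tag{C.6}$$
The same holds with the two rows interchanged.

Start from $(w_r,w_{r'})$ and halve the two lengths alternately, rounding down. They remain independent and geometric, and the ratio in (C.5) never exceeds $2$. So each halving costs at most $2\Lambda\sqrt{6\kappa}$ in expectation in (C.6). After $O(\ell+\ln R)$ halvings, both lengths are zero except with probability $\varepsilon/(2\Lambda)$.

Finally, replacing $\alpha$ by $\rho$ shows that the left side of (C.4), divided by $k$, is at most $\mathbb E\Phi(w_r,w_{r'})+\Lambda\sqrt{6\kappa}$. The choice of $m$ now gives (C.4).

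### Step 4: Nearly independent decoys

Fix $r\ge pR$ and write $z$ for row $r$. Independently for each $c$, choose a uniform $(K-1)$-subset $E_c$ of $\{1,\dots,r-1\}$. The *decoys* are the entries $Z_c^{r'}$ with $r'\in E_c$ and $c\in U\setminus W_{r'}$.

Let $\mathcal O$ consist of $\mathcal U$, $z$, the pinning indices and values, and the sets $E_c$. Given $\mathcal O$, let $\nu$ be the law that makes the decoys independent, with laws $\lambda_c^{r'}Q_c$. We claim that
$$\mathbb ED\big(\mathrm{law}(\text{decoys}\mid\mathcal O)\,\|\,\nu\big)\le\varepsilon k. \tag{C.7}$$

For an index set $W$, write $C_W=\bigcup_{c\in W}C_c$, and put
$$\jmath(W):=\imath_{C_W}-\sum_{c\in W}\imath_{C_c}=\sum_{c\in W}Y_c-Y_{C_W}.$$
By (C.2) and the chain rule, the actual conditional law of the decoys has expected divergence at most $\kappa k$ from their conditional law under $Q^{\otimes R}$. The log-density of the latter with respect to $\nu$ is a sum over $r'<r$ of
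$$\jmath(W\cup S)-\jmath(W)-\sum_{c\in S}\big[\jmath(W\cup\{c\})-\jmath(W)\big], \tag{C.8}$$
evaluated at row $r'$. Here $W=W_{r'}$ and $S=\{c\mid r'\in E_c\}$.

The set $S$ contains each index independently with probability $q=(K-1)/(r-1)\le K/(pR)$. Equivalently, it is the set of values in $h$ uniform draws, where $h$ is Poisson with mean $\eta k$ and $\eta=-\ln(1-q)$.

Let $F(w)$ be the expectation of $\jmath$ at row $r'$, on the set of values in $w$ uniform draws. Then $F(0)=0$. By (C.3), (4.3) and $\mathbb E_Qe^{-\jmath(W)}\le1$, every fixed $W$ satisfies
$$\mathbb E\jmath(W)\ge-\kappa k,\qquad \mathbb EY_{C_W}\ge-\kappa k,\qquad \mathbb EY_c\le b(1+2\kappa).$$
Hence $\bar F:=F+\kappa k$ lies in $[0,5bk]$.

With $w$ geometric of mean $pk$, the expectation of (C.8) is
$$\mathbb E[F(w+h)-F(w)]-qk\,\mathbb E[F(w+1)-F(w)].$$
Shifting the geometric sum gives
$$\mathbb E\bar F(w+h)\le e^{\eta/p}\,\mathbb E\bar F(w),\qquad \mathbb E[F(w+1)-F(w)]=\frac{\mathbb EF(w)}{pk}.$$
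Since $q\le p/2$, the expectation of (C.8) is at most
$$\Big(e^{\eta/p}-1-\frac qp\Big)5bk+\frac{q\kappa k}p\le\Big(\frac{25bq^2}{p^2}+\frac{q\kappa}p\Big)k.$$
Summing over $r'<r$ bounds the left side of (C.7) by
$$\Big(\kappa+\frac{25bK^2}{p^3R}+\frac{K\kappa}p\Big)k\le\varepsilon k.$$

### Step 5: Locating one row

Reveal the vectors $\sigma(r)=(\sigma_c(r))_{c\in U}$ in the order $r=R,R-1,\dots,1$. When row $r$ is reached, each small part has $r$ remaining positions. Suppose $r\ge pR$.

*Entries that the pins identify.* Define
$$S_0:=(U\cap W_r)\cup\Big\{c\in U\ \Big|\ \max_{r'\le r}\lambda_c^{r'}(z_c)>\Lambda\Big\}.$$
For $c\in U\setminus W_r$, look among the remaining unpinned positions for an entry $x$ at which $\lambda_c^r(x)$ exceeds both $\Lambda$ and every $\lambda_c^{r'}(x)$ with $r'<r$. Guess that position for $\sigma_c(r)$. If there is none, guess that $c\notin S_0$.

An error forces the $c$-th term of (C.4) to equal $\Lambda$ for one of the ordered pairs $(r,r')$ or $(r',r)$. The expected number of errors is thus at most $4Rk/\Lambda=4k/R$. By Fano's inequality, revealing $S_0$ and its positions costs at most $\varepsilon k$.

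*Short lists.* For each $c\in U$, reveal the unordered list $\sigma_c(E_c\cup\{r\})$. Given $\sigma(r)$ and everything revealed earlier, this list is uniform among the $K$-subsets of the remaining positions that contain $\sigma_c(r)$. The lists therefore carry at most $\mathbb E|U|\ln(r/K)$ information about $\sigma(r)$.

*Choosing from the lists.* Put $\mu_c=\frac1{r-1}\sum_{r'<r}\lambda_c^{r'}$. A *candidate* $x$ agrees with $z$ on $G$ and $S_0$, and uses an unpinned position from the list of each other small part. Give it the weight
$$\omega(x):=\exp\Big(\imath_A(x)-\imath_G(x)-\sum_{c\in U}\imath_{C_c}(x)\Big)\prod_{c\in U\setminus S_0}\frac1{\mu_c(x_c)+\varepsilon}.$$
The weights can be computed from what has been revealed. The remaining entropy is therefore at most $\mathbb E\ln\Xi$, where $\Xi=\sum_x\omega(x)/\omega(z)$.

Let $\bar\Xi$ be the average of $\Xi$ over the sets $E_c$ and over decoys drawn from $\nu$. By (C.7) and the inequalities of Donsker–Varadhan and Jensen,
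$$\mathbb E\ln\Xi\le\varepsilon k+\mathbb E\ln\bar\Xi.$$

Group the candidates by the set $S\supseteq S_0$ of parts in which they use the true position. In every other part, the expected counting measure of the decoys is at most $K\mu_cQ_c$. Integrating out those parts and using Proposition 4.2 gives
$$\bar\Xi\le\sum_{S_0\subseteq S\subseteq U}e^{-Y_{G\cup C_S}(z)}\prod_{c\in U\setminus S}Ke^{-Y_c(z)}\big(\mu_c(z_c)+\varepsilon\big).$$

Let $\tilde\mu_c$ be the average over $r'<r$ of the $c$-th term in (C.4), taken as zero for $c\in W_r$. For $c\in U\setminus S_0$ we have $\tilde\mu_c=\mu_c(z_c)$. Put
$$t_c:=Ke^{-\min\{Y_c(z),L\}}(\tilde\mu_c+\varepsilon).$$
The choice of $K$ ensures $t_c\ge1/\varepsilon$. Consequently,
$$\ln\bar\Xi\le\sum_{c\in U}\ln t_c+\ln\sum_{S\subseteq U}\varepsilon^{|S|}e^{-Y_{G\cup C_S}(z)}. \tag{C.9}$$
We bound the expectation of (C.9) with three estimates.

- By (C.3) and (4.3), the last logarithm has expectation at most $(\varepsilon+\kappa)k$.
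- By (C.4) and $\ln x\le x-1$, we have $\mathbb E\sum_{c\in U}\ln(\tilde\mu_c+\varepsilon)\le2\varepsilon k$.
- Let $\hat Y_c$ be $Y_c$ clipped to $[-L,L]$, so that $\min\{Y_c,L\}\ge\hat Y_c-\ln(1+e^{-L-Y_c})$. For a nonempty part, (4.4) and Lemma A.1 give $\mathbb E_Q\hat Y_c\ge\gamma-\varepsilon$. By (C.2) and Pinsker's inequality, selection changes the expectation of $\hat Y_c$ by at most $2L\sqrt\kappa$. By (C.3), the logarithm has expectation at most $2\kappa+e^{-L}$. Hence $\mathbb E\sum_{c\in U}\min\{Y_c,L\}\ge\gamma\,\mathbb E|U|-O(\varepsilon)k$.

It follows that $\mathbb E\ln\Xi\le\mathbb E|U|(\ln K-\gamma)+O(\varepsilon)k$. Adding the costs of $S_0$ and of the lists, row $r$ costs at most
$$\mathbb E|U|(\ln r-\gamma)+O(\varepsilon)k.$$

For $r<pR$, use the trivial bound $\mathbb E|U|\ln r$. These rows exceed the last display by at most $pRk\Gamma\le\varepsilon Rk$ in total. Summing over all rows, and including Steps 1 and 2, gives
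$$H(\sigma\mid\sigma X,\mathcal P)\le\mathbb E|U|\,(\ln R!-R\gamma)+O(\varepsilon)Rk.$$
Since $|U|\le k$ and $\ln R!\ge R\Gamma$, this proves (C.1). ■
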